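# A Kernel with $O(k^2 2^{k/2})$ Vertices and a Vertex–Parameter Trade-off for Clique Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering the edges of a graph with $k$ cliques has a problem kernel with $2^k$ vertices, due to Gramm, Guo, Hüffner, and Niedermeier. We give a deterministic kernel with $O(k^2 2^{k/2})$ vertices, in which the parameter may grow to the same order. More generally, for every integer $1\le t\le 2^{k/2}$ we obtain $O(k^2 2^k/t)$ vertices with parameter $O(k^2t)$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the exponents are optimal along this whole trade-off, for vertices and edges alike. For kernels that may not increase the parameter, we obtain $O(2^k/\sqrt k)$ vertices. The trade-off for vertices also holds for covering a bipartite graph by bicliques.

## 1 Introduction

A problem kernel is a guarantee on how far polynomial-time data reduction can shrink an instance. When only exponential guarantees are possible, the first quantity to determine is the base of the exponential. Under a standard complexity assumption, we determine this base for the problem of covering the edges of a graph by cliques. The answer depends on how much the parameter is allowed to grow.

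The problem is NP-complete [15, 20]. It is equivalent to representing a graph by intersections of subsets of a small universe [6], and it arises in statistics and compiler design [11]. Its decision version reads as follows.

> CLIQUE COVER
> **Input:** A graph $G=(V,E)$ and a nonnegative integer $k$.
> **Question:** Does $G$ have at most $k$ cliques that together contain all its edges?

A *kernel* is a deterministic polynomial-time algorithm that maps $(G,k)$ to an equivalent instance $(G',k')$ such that the size of $G'$ and the value $k'$ are bounded by a function of $k$ [9]. We call the kernel *proper* if $k'\le k$.

Gramm, Guo, Hüffner, and Niedermeier [11] gave a proper kernel with $2^k$ vertices and raised the question of a better bound. Later work rederived their bound [18] and developed further reduction rules for practical use [13], but we know of no published kernel with fewer vertices. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no polynomial kernel [3] and no compression to $2^{o(k)}$ bits [4]. These lower bounds do not determine the base.

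Our main result lowers the base from $2$ to $\sqrt2$. For every integer $1\le t\le 2^{k/2}$, we construct a kernel with $O(k^22^k/t)$ vertices and parameter $O(k^2t)$ (Theorem 4.1). The growth of the parameter is necessary: unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no kernel with $m'$ edges and parameter $k'$ achieves $\min\{m',k'\sqrt{m'}\}=O((2-\varepsilon)^k)$ (Theorem 5.1). Under this assumption, the two theorems determine all attainable exponents for vertices, edges, and parameter together (Corollary 5.2). We also show that a rule of Gramm et al. yields a proper kernel with $O(2^k/\sqrt k)$ vertices (Theorem 2.1). Table 1 summarizes the bounds.

| Output parameter | Vertices attained | Vertices ruled out | Edges ruled out |
|---|---|---|---|
| at most $k$ | $O(2^k/\sqrt k)$ | $2^{(1-\varepsilon)k}$ | $4^{(1-\varepsilon)k}$ |
| $O(k^22^{\kappa k})$, $0\le\kappa\le\frac12$ | $O(k^22^{(1-\kappa)k})$ | $2^{(1-\kappa-\varepsilon)k}$ | $4^{(1-\kappa-\varepsilon)k}$ |
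| unrestricted | $O(k^22^{k/2})$ | $2^{(1/2-\varepsilon)k}$ | $4^{(1/2-\varepsilon)k}$ |

Table 1: Kernels for CLIQUE COVER, with $\kappa$ rational. The last two columns hold for every $\varepsilon>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

The main kernel translates the instance into a formula and then folds the formula into a dense graph in which each vertex stands for many variables or clauses. Several ingredients have precedents. Routing networks are a standard way to give a formula a regular structure [21]. Kowalik and Socała [16] packed a formula into a graph on square-root many vertices to prove a lower bound for list edge coloring. From Cygan, Pilipczuk, and Pilipczuk [4] we take the use of simplicial vertices and binary codes to cover auxiliary edges. Our lower bound uses an active oracle in the framework of Dell and van Melkebeek [5], as Kratsch, Philip, and Ray [17] did for POINT LINE COVER. Our oracle runs the halving algorithm from learning theory [19]. Vertex bounds for kernels whose parameter may grow have recently also been studied for FEEDBACK VERTEX SET [24].

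We write $n=|V|$, $[k]=\{1,\dots,k\}$, and $N[v]$ for the closed neighborhood of $v$. Logarithms have base two. A kernel *accepts* or *rejects* by returning a fixed trivial instance. Instances with $k=0$ or $k\ge|E|$ are decided at once, and we disregard them.

## 2 Data Reduction

A *$k$-labeling* of $G$ assigns a set $S_v\subseteq[k]$ to every vertex such that, for all vertices $u,v$, equal or not,
$$u\in N[v]\iff S_u\cap S_v\ne\emptyset .$$
A graph without isolated vertices has a cover by at most $k$ cliques iff it has a $k$-labeling [6]: the label $S_v$ records the cliques that contain $v$.

Following [11], call $u\ne v$ a *prisoner* of $v$ if $N[u]\subseteq N[v]$. Our second rule is their prisoner rule, stated for graphs without marked edges. It is applied only when the first rule does not apply.

RULE 1. *Delete an isolated vertex.*

RULE 2. *If $N[v]$ is the union of the closed neighborhoods of the prisoners of $v$, delete $v$. Then delete every vertex that has become isolated, decreasing $k$ by one for each. Reject if $k$ becomes negative.*

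LEMMA 2.1. *Rules 1 and 2 are correct and can be applied exhaustively in polynomial time.*

*Proof.* Only the correctness of Rule 2 needs an argument. A $k$-labeling of $G$ restricts to one of $G-v$. Conversely, given a $k$-labeling of $G-v$, let $S_v$ be the union of the labels of the prisoners of $v$. This set is nonempty. For $w\neq v$, it meets $S_w$ iff $w\in N[u]$ for some prisoner $u$, that is, iff $w\in N[v]$.

An isolated vertex needs a nonempty label disjoint from all others, and one element suffices. So deleting it corresponds to decreasing $k$ by one. The graph has no isolated vertices before or after the rule, so in both cases labelings correspond to covers. $\square$

An instance is *reduced* if neither rule applies. In a reduced instance all closed neighborhoods are distinct, and hence so are the labels of any labeling.

LEMMA 2.2. *If a reduced graph has a $k$-labeling, then for every $\ell\in[k]$,*
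$$n\le\sum_{j<\ell}\binom kj+\frac{\lceil k/2\rceil}{\ell}\binom{k}{\lfloor k/2\rfloor}.$$

*Proof.* If $S_u\subseteq S_v$, then $N[u]\subseteq N[v]$. Therefore, if $S_v$ were the union of the labels properly contained in it, Rule 2 would apply to $v$. So we can choose $i_v\in S_v$ that lies in no label properly contained in $S_v$.

Order $[k]$ uniformly at random. For $|S_v|\ge\ell$, let $E_v$ be the event that $S_v$ is an initial segment and $i_v$ is among the first $\ell$ elements. These events are pairwise disjoint. Indeed, if $E_u$ and $E_v$ both occur, then the labels are nested, say $S_u\subsetneq S_v$. As $S_u$ contains the first $\ell$ elements, it contains $i_v$, a contradiction.

For $j=|S_v|$ we have
$$\Pr[E_v]=\frac{\ell}{j\binom kj}\ge\frac{\ell}{\lceil k/2\rceil\binom{k}{\lfloor k/2\rfloor}},$$
because $j\binom kj=k\binom{k-1}{j-1}$ is largest at $j=\lceil k/2\rceil$. This bounds the number of labels of size at least $\ell$. The sum in the statement bounds the number of smaller labels. $\square$

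THEOREM 2.1. CLIQUE COVER *has a proper kernel with $(1+o(1))\binom{k}{\lfloor k/2\rfloor}=O(2^k/\sqrt k)$ vertices.*

*Proof.* Reduce the instance, and reject if the inequality of Lemma 2.2 fails for the original $k$ and some $\ell$. For large $k$, consider $\ell=\lfloor k/2-\sqrt{k\ln k}\rfloor$. By Hoeffding's inequality, the sum in Lemma 2.2 is at most $2^k/k^2$. Moreover, $\lceil k/2\rceil/\ell=1+o(1)$. $\square$

The asymptotic count also follows from Kleitman's theorem on union-free families [14]. The analysis of the two rules is asymptotically tight. For $k\ge4$, the complete graph on $2\binom{k-1}{\lceil k/2\rceil}$ vertices minus a perfect matching is reduced and can be covered by $k$ cliques [12].

## 3 From Graphs to Formulas

Checking a labeling pair by pair takes about $4^k$ tests, which is too many for our purpose. We instead check the non-edges along a sparse lattice and the edges by counting.

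We use the following classical result on routing. Here $e_j$ is the $j$th unit vector and $\oplus$ is addition modulo two.

LEMMA 3.1 (Beneš [1], Waksman [22]). *Let $(j_1,\dots,j_{2d-1})=(1,2,\dots,d,\dots,2,1)$. Every permutation of $\{0,1\}^d$ can be written as $\tau_{2d-1}\circ\dots\circ\tau_1$, where $\tau_i$ swaps some of the pairs $\{p,p\oplus e_{j_i}\}$ and fixes all other points. The $\tau_i$ can be computed in $2^{O(d)}$ time.*

Let $\mathcal L$ be the family of all unions of closed neighborhoods of $G$, including the empty union. Up to complementation, this is the concept lattice [10] of the relation $u\notin N[v]$. Two members $Y\subsetneq X$ form a *step* if no member lies strictly between them.

LEMMA 3.2. *If $G$ has a $k$-labeling, then $\mathcal L$ has at most $2^k$ members and at most $k2^{k-1}$ steps.*

*Proof.* For $P\subseteq[k]$, let $\Gamma(P)=\{w\mid S_w\cap P\ne\emptyset\}$. The map $\Gamma$ preserves unions, and $\Gamma(S_v)=N[v]$. So every member of $\mathcal L$ is a value of $\Gamma$, which gives the first bound.

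Consider a step $Y\subsetneq X$. Let $J$ be the union of all $S_u$ with $N[u]\subseteq Y$, so that $\Gamma(J)=Y$. Among the vertices $v$ with $N[v]\subseteq X$ and $N[v]\not\subseteq Y$, choose one that minimizes $|S_v\setminus J|$. Since $N[v]\not\subseteq\Gamma(J)$, there is an element $i\in S_v\setminus J$.

Put $Q=J\cup S_v$. Then $\Gamma(Q)=Y\cup N[v]$, and this equals $X$ by the definition of a step. We claim that, for every vertex $u$,
$$N[u]\subseteq Y\iff S_u\subseteq Q\setminus\{i\}.$$
If $N[u]\subseteq Y$, then $S_u\subseteq J\subseteq Q\setminus\{i\}$. Conversely, $S_u\subseteq Q\setminus\{i\}$ implies $N[u]\subseteq X$ and $|S_u\setminus J|<|S_v\setminus J|$. By the choice of $v$, this forces $N[u]\subseteq Y$.

As $Y$ is the union of the closed neighborhoods it contains, the pair $(Q,i)$ determines both $X$ and $Y$. There are $k2^{k-1}$ pairs with $i\in Q\subseteq[k]$. $\square$

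LEMMA 3.3. *Given a reduced instance $(G,k)$, in $2^{O(k)}+n^{O(1)}$ time one can either correctly reject it or construct a 3-CNF formula with $O(k^22^k)$ clauses that is satisfiable iff $G$ has a $k$-labeling.*

*Proof.* Reject if $n>2^k$. Compute $\mathcal L$ by starting from $\{\emptyset\}$ and, for each vertex $v$ in turn, adding $X\cup N[v]$ for all sets $X$ found so far. Reject as soon as there are more than $2^k$ sets. Then compute the steps, and reject if there are more than $k2^{k-1}$.

For each vertex $u$, let $X_u\in\mathcal L$ be the union of the closed neighborhoods that do not contain $u$. Then
$$N[v]\subseteq X_u\iff u\notin N[v].\tag{1}$$

We build a Boolean circuit. Its inputs are a bit $f(P)$ for every $P\subseteq[k]$ and a control bit for every possible swap in Lemma 3.1 with $d=k$. Identify the points of $\{0,1\}^k$ with the subsets of $[k]$, and assign distinct points to the vertices of $G$. The circuit has three parts.

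1. It computes $g(P)=\sum_{Q\cap P=\emptyset}f(Q)$ for all $P$ by Yates's method [23]. Starting with $f_0=f$, set $f_i(P)=f_{i-1}(P)+f_{i-1}(P\setminus\{i\})$ if $i\in P$, and $f_i(P)=f_{i-1}(P)$ otherwise. Then $g(P)=f_k([k]\setminus P)$.

2. It places the record $(P,f(P),g(P))$ at point $P$ and permutes the records by the selected swaps. Let $S_v$ be the first field of the record that arrives at the point of $v$. The circuit checks that the second field is $1$ exactly at the points of vertices. It also checks that the third field at the point of $v$ equals $n-|N[v]|$.

3. For every $X\in\mathcal L$, it computes $T_X=\bigcup\{S_v\mid N[v]\subseteq X\}$. This is done from the bottom up: $T_X$ is the union of the sets $T_Y$ over all steps $Y\subsetneq X$, together with $S_v$ if $N[v]=X$. The circuit checks that $S_u\cap T_{X_u}=\emptyset$ for every $u$.

Each part performs $O(k2^k)$ operations, and each operation needs $O(k)$ gates of fan-in two.

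Suppose that all checks succeed. By (1) and part 3, $S_u\cap S_v=\emptyset$ whenever $u\notin N[v]$. By part 2, the sets $S_v$ are distinct and $f$ is the indicator function of their family. Hence, for each $v$, exactly $n-|N[v]|$ of these sets are disjoint from $S_v$. The vertices outside $N[v]$ already account for all of them, so $S_u$ meets $S_v$ for every $u\in N[v]$. Thus we have a $k$-labeling.

Conversely, take a $k$-labeling, and let $f$ be the indicator function of its labels. The labels are distinct, so by Lemma 3.1 each can be routed to its vertex. All checks then succeed.

The usual translation with one variable per gate turns the circuit into the required formula. $\square$

## 4 From Formulas to Small Graphs

We write a literal as a pair $(x,\sigma)$, which is true if the variable $x$ has the value $\sigma\in\{0,1\}$. Formulas and clauses are assumed to be nonempty.

A *layout* of a CNF formula gives every variable $x$ a *row* $\rho(x)$ and a *column* $\gamma(x)$, and it partitions the clauses into nonempty *bundles*. A bundle *touches* a column if a variable of that column occurs in the bundle. We require the following condition.

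> (L) If $x$ occurs in a bundle $b$, and $x'\ne x$ is in the same row as $x$, then $b$ does not touch $\gamma(x')$.

The *shape* of a clause is the set of pairs $(\rho(x),\sigma)$ over its literals $(x,\sigma)$. A *block* is a set of columns and bundles in which no bundle touches a column. A layout also includes a family of blocks such that every column and every bundle not touching it lie in a common block.

In the next construction, columns and bundles contribute to the number of vertices but not to the parameter. Statement (c) will be used in Sect. 6.

LEMMA 4.1. *Let $\varphi$ be given with a layout that has $r$ rows, $h$ distinct shapes, $q$ blocks, and $n_0$ columns and bundles in total. In polynomial time one can construct a graph $G'$ with at most $n_0+q+O(r+h)$ vertices and an integer $k'\le q+O(r+h)$ such that the following are equivalent:*

*(a) $\varphi$ is satisfiable;*

*(b) the edges of $G'$ can be covered by at most $k'$ cliques;*

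*(c) the set of ordered pairs $(u,v)$ with $u\in N_{G'}[v]$ is a union of at most $k'$ rectangles $A\times B$.*

*Proof.* A *color* is a pair $(\rho,\sigma)$ of a row and a bit. A *list* is either a shape or a set $I_\rho=\{(\rho,0),(\rho,1)\}$. A column *demands* $I_{\rho(x)}$ for each of its variables $x$, and a bundle *demands* the shapes of its clauses.

The graph has a vertex for each column and each bundle, a vertex $w_I$ for each list $I$, and two vertices $a_z,a'_z$ for each color $z$. The edges among these vertices are as follows.

- The columns form a clique, and so do the bundles. A column is adjacent to the bundles that do not touch it.
- The vertices $w_I$ form a clique.
- The vertices $a_z$ and $a'_z$ are adjacent to each other and to every $w_I$ with $z\in I$.
- All vertices $a_z$, $a'_z$, and $w_I$ are adjacent to all columns and bundles.

We declare the following cliques, where nonempty, to be *prepaid*. Here $Y$ is either the set of all columns or the set of all bundles.

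- Every block of the layout.
- The set of all $w_I$.
- The sets $\{a_z\}\cup Y$ and $\{a'_z\}\cup Y$, for all $z$ and $Y$.
- The sets $\{w_I\}\cup\{y\in Y\mid y\text{ does not demand }I\}$, for all $I$ and $Y$.

For each prepaid clique $Q$, add a vertex $g_Q$ whose neighborhood is exactly $Q$. Let $k'$ be the number of prepaid cliques plus the number of colors. There are $2r$ colors and at most $r+h$ lists, so the size bounds hold.

No prepaid clique contains both $a_z$ and $a'_z$. Nor does any contain a *demand edge*, that is, an edge $\{y,w_I\}$ such that $y$ demands $I$.

(a) $\Rightarrow$ (b). Let $\alpha$ satisfy $\varphi$. For each color $z=(\rho,\sigma)$, let $K_z$ consist of

- $a_z$, $a'_z$, and all $w_I$ with $z\in I$;
- the columns $\gamma(x')$ of the variables with $\rho(x')=\rho$ and $\alpha(x')\ne\sigma$;
- the bundles in which a variable $x$ with $\rho(x)=\rho$ and $\alpha(x)=\sigma$ occurs.

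Variables $x'$ and $x$ as above are distinct and share a row. By (L), therefore, $K_z$ is a clique.

The cliques $Q\cup\{g_Q\}$ cover all edges except the demand edges and the edges of the forms $\{a_z,a'_z\}$, $\{a_z,w_I\}$, and $\{a'_z,w_I\}$. Edges of these three forms lie in $K_z$. The demand edge between $\gamma(x)$ and $w_{I_{\rho(x)}}$ lies in $K_{(\rho(x),1-\alpha(x))}$. The demand edge arising from a clause lies in $K_{(\rho(x),\sigma)}$, where $(x,\sigma)$ is a true literal of that clause. So $k'$ cliques suffice.

(b) $\Rightarrow$ (c). Take $C\times C$ for each clique $C$ of the cover. The pairs $(v,v)$ are covered because $G'$ has no isolated vertices.

(c) $\Rightarrow$ (a). Consider the $k'$ pairs $(g_Q,g_Q)$ and $(a_z,a'_z)$. No rectangle contains two of them: distinct vertices $g_Q$ are nonadjacent, $a_z$ is not adjacent to $a'_{z'}$ for $z\ne z'$, and no $g_Q$ is adjacent to both $a_z$ and $a'_z$. Hence there are exactly $k'$ rectangles, one for each of these pairs.

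The rectangle of $(g_Q,g_Q)$ has both sides inside $Q\cup\{g_Q\}$, so it contains neither orientation of any demand edge. Let $A_z\times B_z$ be the rectangle of $(a_z,a'_z)$. If $w_I$ lies in $A_z$ or in $B_z$, then $z\in I$.

For every variable $x$, the pair $(\gamma(x),w_{I_{\rho(x)}})$ is covered. We can therefore choose a bit $\alpha(x)$ with
$$\gamma(x)\in A_{(\rho(x),\,1-\alpha(x))}.$$
Now take a clause with shape $I$ in a bundle $b$. Since $(w_I,b)$ is covered, the clause has a literal $(x,\sigma)$ with $b\in B_{(\rho(x),\sigma)}$. As $b$ touches $\gamma(x)$, these two vertices are nonadjacent, and so $\gamma(x)\notin A_{(\rho(x),\sigma)}$. It follows that $\alpha(x)=\sigma$, and the clause is satisfied. $\square$

Next we give an arbitrary formula a layout in which rows can be traded for columns.

LEMMA 4.2. *Let $\varphi$ be a 3-CNF formula with at most $2^{d-2}$ clauses, and let $0\le\mu\le d$ be an integer. In time polynomial in $2^d$ and $|\varphi|$, one can construct an equisatisfiable formula $\psi$ and a layout of $\psi$ with $O(d2^\mu)$ rows and shapes, $O(d2^{d-\mu})$ columns and bundles, and $O(d^2)$ blocks.*

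*Proof.* Repeat literals so that every clause has exactly three. Give each clause its own point $p\in\{0,1\}^d$ whose first two bits are zero, and place its three occurrences of variables at $p$, $p\oplus e_1$, and $p\oplus e_2$. Let $\pi$ be a permutation of $\{0,1\}^d$ in which the occurrences of each variable form one cycle and all other points are fixed. Write $\pi=\tau_{2d-1}\circ\dots\circ\tau_1$ as in Lemma 3.1.

The formula $\psi$ has a variable $y^\ell_p$ for each point $p$ and each *layer* $\ell\in\{0,\dots,2d\}$. For every $p$, it contains the equalities
$$y^\ell_{\tau_\ell(p)}=y^{\ell-1}_p\quad(1\le\ell\le2d-1),\qquad y^{2d-1}_p=y^0_p,\qquad y^{2d}_p=y^0_p,$$
each written as two clauses. For a clause of $\varphi$ at point $p$ whose literals have the bits $\sigma_1,\sigma_2,\sigma_3$, it contains the clause
$$(y^0_p,\sigma_1)\vee(y^{2d-1}_{p\oplus e_1},\sigma_2)\vee(y^{2d}_{p\oplus e_2},\sigma_3).$$
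An assignment to layer $0$ extends to a solution of the equalities iff $y^0_{\pi(p)}=y^0_p$ for all $p$. This says that all occurrences of each variable of $\varphi$ have the same value. Layers $2d-1$ and $2d$ are copies of layer $0$, so $\psi$ is satisfiable iff $\varphi$ is.

A *template* is a set $T$ of two or three triples $(\ell,u,\sigma)$ with pairwise distinct layers $\ell$ and with $u\in\{0,1\}^d$. Its *instance at $p$* is the clause with the literals $(y^\ell_{p\oplus u},\sigma)$. Since $\tau_\ell(p)\in\{p,p\oplus e_{j_\ell}\}$, four templates suffice for each $\tau_\ell$. Four more suffice for the remaining equalities, and eight for the clauses coming from $\varphi$. So $O(d)$ templates produce all clauses of $\psi$. Fix a template and a point for each clause.

Split each point $p$ into its first $\mu$ bits $p'$ and its remaining bits $p''$. Give $y^\ell_p$ the row $(\ell,p')$ and the column $(\ell,p'')$. Let the bundle $(T,c)$ consist of the clauses of $\psi$ with template $T$ whose point satisfies $p''=c$, and omit empty bundles. The shape of a clause is determined by $T$ and $p'$. This gives the stated numbers of rows, shapes, columns, and bundles.

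The bundle $(T,c)$ touches exactly the columns $(\ell,c\oplus u'')$ with $(\ell,u,\sigma)\in T$. In particular, it touches at most one column of each layer. Distinct variables of one row lie in distinct columns of the same layer, so (L) holds.

For each template $T$, we take the following blocks. One block consists of all bundles $(T,c)$ and all columns whose layer does not occur in $T$. In addition, for each $(\ell,u,\sigma)\in T$, each $j\in[d-\mu]$, and each bit $\beta$, one block consists of

- the bundles $(T,c)$ with $c_j=\beta$, and
- the columns $(\ell,\tilde c)$ with $(\tilde c\oplus u'')_j\ne\beta$.

None of these sets contains a touching pair. If $(T,c)$ does not touch $(\ell,\tilde c)$, then either $\ell$ does not occur in $T$, or $c$ and $\tilde c\oplus u''$ differ in some bit. In both cases one of the blocks contains the pair. There are $O(d)$ blocks per template, hence $O(d^2)$ in total. $\square$

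We can now prove the main result.

THEOREM 4.1. *There is a deterministic polynomial-time algorithm that, given a* CLIQUE COVER *instance $(G,k)$ and an integer $1\le t\le2^{k/2}$, returns an equivalent instance with $O(k^22^k/t)$ vertices and parameter $O(k^2t)$.*

*Proof.* If $n\le2^k/t$, return the input. Otherwise $n>2^{k/2}$, so $2^{O(k)}$ time is polynomial in $n$.

Reduce the instance, which does not increase the parameter, and apply Lemma 3.3. Unless the instance has been decided, we obtain a formula with $s=O(k^22^k)$ clauses. Let $d$ be the least integer with $2^{d-2}\ge\max\{s,k^22^k\}$, and let $\mu=\lceil\log(kt)\rceil$. Then $\mu\le d=O(k)$ and $2^d=O(k^22^k)$.

Lemma 4.2 gives a layout with $O(k^2t)$ rows and shapes, $O(k^22^k/t)$ columns and bundles, and $O(k^2)$ blocks. Lemma 4.1 turns it into an equivalent instance with parameter $O(k^2t)$ and $O(k^22^k/t+k^2t)$ vertices. Since $t\le2^k/t$, the theorem follows. $\square$

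Choosing $t=\lfloor2^{k/2}\rfloor$ gives the smallest vertex bound.

COROLLARY 4.1. CLIQUE COVER *has a kernel in which both the number of vertices and the parameter are $O(k^22^{k/2})$.*

## 5 Lower Bounds

In an *oracle communication protocol*, a polynomial-time player holds the input and must decide it. She may exchange messages with a computationally unbounded oracle that does not see the input. The *cost* is the number of bits she sends. Dell and van Melkebeek [5] proved that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, satisfiability of 3-CNF formulas with $N$ variables has no protocol of cost $O(N^{3-\delta})$ for any $\delta>0$.

To use this bound without loss, we need a reduction whose parameter has leading term $3\log N$.

LEMMA 5.1. *A 3-CNF formula with $N$ variables can be transformed in polynomial time into an equivalent* CLIQUE COVER *instance with $k\le3\log N+O(\log\log N)$.*

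*Proof.* Replace each variable $x$ by three copies $x^1,x^2,x^3$, and use the $j$th copy in the $j$th literal of every clause. Add the implications $x^1\to x^2$, $x^2\to x^3$, and $x^3\to x^1$. Put $x^j$ in row $j$ and in a column of its own, and put each clause in a bundle of its own. No clause contains two variables of one row, so (L) holds. There are three rows and at most $27$ shapes.

Let $\ell\ge2$ be the least integer with $\binom{\ell}{\lfloor\ell/2\rfloor}\ge N$. Then $\ell\le\log N+O(\log\log N)$. Give the original variables distinct sets $D_x\subseteq[\ell]$ of size $\lfloor\ell/2\rfloor$. For each $j\in[3]$ and $i\in[\ell]$, form a block from the columns of the variables $x^j$ with $i\in D_x$ and all clauses that contain none of these variables.

Suppose that a clause does not contain $x^j$. If it contains another variable $y^j$ of row $j$, choose $i\in D_x\setminus D_y$. Otherwise choose any $i\in D_x$. In both cases the block for $(j,i)$ contains the clause and the column of $x^j$. So we have a layout with at most $3\ell$ blocks, and Lemma 4.1 applies. $\square$

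A kernel with $1.9^k$ vertices may have far more than $2^k$ edges, so simply sending it to the oracle would prove nothing. We use instead that there are few yes-instances when the parameter is small. The following is the halving algorithm [19].

LEMMA 5.2. *Suppose that the oracle knows a nonempty family $\mathcal S$ of graphs on $[n]$, where $n\ge2$, and the player holds a graph $G$ on $[n]$. Then they can decide whether $G\in\mathcal S$ at cost $O((1+\log|\mathcal S|)\log n)$.*

*Proof.* The oracle keeps a set of candidates, initially $\mathcal S$. In each round it sends the graph $M$ formed by the pairs that are edges in more than half of the candidates. If $M=G$, the player says so, and the oracle now knows $G$ and answers.

Otherwise she names a pair on which $M$ and $G$ differ. The oracle discards the candidates that agree with $M$ on this pair. This removes at least half of them and never removes $G$. If no candidate remains, then $G\notin\mathcal S$. There are at most $1+\log|\mathcal S|\le n^2$ rounds, so the player runs in polynomial time. $\square$

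THEOREM 5.1. *Let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$,* CLIQUE COVER *has no kernel whose output, with $m'$ edges and parameter $k'$, always satisfies*
$$\min\{m',\,k'\sqrt{m'}\}=O((2-\varepsilon)^k).$$

*Proof.* Suppose that such a kernel exists. Given a 3-CNF formula with $N$ variables, the player removes repeated clauses, applies Lemma 5.1, runs the kernel, and deletes isolated vertices. Let $(G',k')$ be the result, with vertex set $[n']$. All steps take polynomial time, so $\log n'=O(\log N)$. She decides the instance herself unless $1\le k'<m'$.

If $k'\ge\sqrt{m'}$, she sends $k'$ and the list of edges, at cost $O(m'\log N)$.

If $k'<\sqrt{m'}$, she sends $n'$, $k'$, and $w=\lfloor\sqrt{2m'}\rfloor+1$. Let $\mathcal S$ be the family of graphs on $[n']$ whose edges can be covered by at most $k'$ cliques of at most $w$ vertices each. Every clique of $G'$ has at most $w$ vertices, so $(G',k')$ is a yes-instance iff $G'\in\mathcal S$. A cover determines its graph, so $|\mathcal S|\le(n'+1)^{wk'}$. By Lemma 5.2, the cost is $O(k'\sqrt{m'}\log^2N)$.

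In both cases the cost is
$$O\bigl((2-\varepsilon)^k\log^2N\bigr)\le N^{3\log(2-\varepsilon)}(\log N)^{O(1)}.$$
Since $\log(2-\varepsilon)<1$, this is $O(N^{3-\delta})$ for some $\delta>0$. Hence $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. $\square$

As $\sqrt{m'}$ is at most the number of vertices, the two ends of the trade-off follow at once.

COROLLARY 5.1. *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $0<\varepsilon<1$. No kernel for* CLIQUE COVER *has $O((\sqrt2-\varepsilon)^k)$ vertices. No kernel with parameter $2^{o(k)}$, and in particular no proper kernel, has $O((2-\varepsilon)^k)$ vertices or $O((4-\varepsilon)^k)$ edges.*

COROLLARY 5.2. *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $\nu,\eta,\kappa\ge0$ be rational.* CLIQUE COVER *has a kernel with at most $2^{\nu k+o(k)}$ vertices, at most $2^{\eta k+o(k)}$ edges, and parameter at most $2^{\kappa k+o(k)}$ iff*
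$$\min\{\nu,\eta/2\}\ge\max\{1/2,\,1-\kappa\}.$$

*Proof.* Let $\lambda=\min\{\nu,\eta/2\}$. Such a kernel has at most $2^{2\lambda k+o(k)}$ edges, so Theorem 5.1 gives $2\lambda\ge1$ and $\kappa+\lambda\ge1$. For the converse, apply Theorem 4.1 with $t=2^{\lfloor k\min\{\kappa,1/2\}\rfloor}$. $\square$

## 6 Biclique Cover

BICLIQUE COVER asks whether the edges of a bipartite graph can be covered by at most $k$ complete bipartite subgraphs. Equivalently, it asks whether a 0/1-matrix has Boolean rank at most $k$. The known kernel has at most $2^k$ vertices on each side [7], and Chandran, Issac, and Karrenbauer [2] gave conditional lower bounds against kernels of subexponential size. Statement (c) of Lemma 4.1 carries our vertex bounds over to this problem.

THEOREM 6.1. *Theorem 4.1 also holds for* BICLIQUE COVER. *For $0<\varepsilon<1$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, this problem has no kernel whose output, with $n'$ vertices and parameter $k'$, always satisfies $n'\min\{n',k'\}=O((2-\varepsilon)^k)$.*

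*Proof.* Let $H$ be the input graph, with nonempty sides $U$ and $W$. If it has at most $2^k/t$ vertices, return it. Otherwise $2^{O(k)}$ time is polynomial.

Following an idea of Orlin [20], form a graph $G$ by adding two vertices $g_U,g_W$ and making $U\cup\{g_U\}$ and $W\cup\{g_W\}$ cliques. These two cliques extend any cover of $H$ by $k$ bicliques to a clique cover of $G$. Conversely, every clique cover of $G$ has two distinct cliques containing $g_U$ and $g_W$, and neither contains an edge of $H$. So $(H,k)$ is equivalent to the CLIQUE COVER instance $(G,k+2)$.

Reduce this instance and apply Lemmas 3.3, 4.2, and 4.1 as in the proof of Theorem 4.1. Unless the instance is decided on the way, we obtain $(G',k')$. Return $k'$ and the bipartite graph on two copies of $V(G')$ in which $u$ on the left is adjacent to $v$ on the right iff $u\in N_{G'}[v]$. By Lemma 4.1(c), this instance is equivalent to the input.

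For the lower bound, the same doubling turns Lemma 5.1 into a reduction to BICLIQUE COVER with the same parameter. The player applies this reduction and runs the kernel. If $k'\ge n'$, the answer is yes, since stars suffice, and the case $k'=0$ is trivial. Otherwise she sends $k'$ and the sizes of the two sides. A biclique is determined by its vertex set, so at most $2^{n'k'}$ graphs with these sides are yes-instances. Lemma 5.2 decides the instance at cost $O(n'k'\log N)$, and we conclude as in Theorem 5.1. $\square$

## 7 Outlook

Under $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, Corollary 5.2 settles the exponents, but the lower-order factors remain open. In particular, we do not know whether there is a proper kernel with $o(2^k/\sqrt k)$ vertices. Fomin and Golovach [8] recently based many compression lower bounds on the weaker assumption $\mathrm{NP}\ne\mathrm{coNP}$. Our proof of Theorem 5.1 uses interaction, and it is open whether that assumption suffices here. Finally, the kernel of Theorem 4.1 rebuilds the instance from scratch, and we make no claim about its practical value. It would be useful to find local reduction rules that trade vertices for cliques directly.
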